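\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bphi}{{\boldsymbol\phi}}
\newcommand{\bpsi}{{\boldsymbol\psi}}
\newcommand{\bT}{{\bf T}}
\newcommand{\bX}{{\bf X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Joint confidence curves of cubic accuracy for causal Gaussian autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study joint confidence regions for the coefficients of a causal Gaussian autoregressive process of order $p$, with zero mean, zero initial values and unknown variance. The likelihood ratio statistic is proved to be a pivot up to an error of at most $C_p(n\Delta)^{-3}$, where $n$ is the sample size and $1-\Delta$ is the largest modulus of the characteristic roots. The reference law is the uncorrected $\chi^2_p$ for even $p$, and an explicit modification of it for odd $p$. For $p=1$, the exponent 3 cannot be increased. It follows that, to the same accuracy, the coverage of flat prior Bayes ellipsoids does not depend on the parameters. For the circular version of the model, the error is exponentially small in $n\Delta$. If the order grows and the roots stay away from the unit circle, the $\chi^2_p$ approximation holds for $p\leq n^{6/7-\eta}$, for any $\eta>0$, whereas in fixed design regression it breaks down at $n^{2/3}$. These results rest on an exact identity: the Jeffreys volume of a Kullback--Leibler ball in the stationarity region does not depend on its centre.
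\vskip.2cm\noindent
{\it Keywords}: Confidence distributions, Autoregressive processes, Likelihood ratio, Pivot, Probability matching, Wilks phenomenon.
\end{abstract}

\section{Introduction}

A confidence distribution is most easily built from a pivot, that is, a function of data and parameter whose distribution is known. In normal linear regression, the $F$ statistic is such a pivot. Its confidence ellipsoids are also Bayes regions under a flat prior, and the reason is group invariance. Without invariance, Bayes and confidence usually part company, see Lindley (1958) and Fraser (2011). General accounts of confidence distributions, and of the priors that they imply, are given by Schweder and Hjort (2016) and Pawitan and Lee (2021).

Autoregressive models lack the invariance of regression. Nevertheless, Larsson (2024, 2025) found that their implied prior is asymptotically flat in the stationary case. The second of these papers treats a general order $p$, and its flatness statement concerns the logarithm of the implied prior divided by the sample size $n$. In its simulations, the best joint regions have coverage errors that decrease like $n^{-1}$. It ends by asking for a theoretical foundation of joint confidence distributions.

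General theory suggests what to expect. The $\chi^2$ approximation of a likelihood ratio statistic has an error of order $n^{-1}$. A Bartlett correction, which normally depends on the parameter, reduces this to $n^{-2}$ (Barndorff-Nielsen and Hall, 1988). For such corrections in time series, see Taniguchi (1988) and van Giersbergen (2009). In the AR(1) model without deterministic terms, the correction is known to be free of the parameter. Other approaches simulate the distribution of a statistic at each candidate parameter (Hansen, 1999; Mikusheva, 2007; Holberg and Ditlevsen, 2023), or obtain conservative regions by sample splitting (Nguyen, 2020). Under normality, the simulation approach can be made exact, but it requires a grid in $p$ dimensions.

In this paper, we show that the model of Larsson (2025) behaves far better than general theory predicts. The model is Gaussian and causal, with zero mean and zero initial values. For every $p$, the distribution of the likelihood ratio statistic is free of the parameters up to $O(n^{-3})$. This gives a joint confidence curve in closed form, whose contours are the flat prior Bayes ellipsoids. Our bound is explicit in the distance $\Delta$ from the characteristic roots to the unit circle. It tends to zero whenever $n\Delta\to\infty$, also when roots are complex, repeated or coalescing.

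The cancellation has consequences for models of high order. The classical normal approximation for growing autoregressions requires $p^3/n\to0$ (Berk, 1974). For likelihood ratio tests with independent data, the usual limit of the $\chi^2_p$ approximation is $p=o(n^{2/3})$, or $p=o(n^{4/5})$ after Bartlett correction (Portnoy, 1988; He et al., 2021). For fixed $\Delta$, we prove that the uncorrected approximation holds for $p\leq n^{6/7-\eta}$.

The origin of these results is an exact pivot in a family of densities that Leipnik (1947), Jenkins (1954) and Daniels (1956) derived as approximations for circular serial correlations, for $p=1$, $p=2$ and general $p$ respectively. For $p=1$, the pivot was discovered by McCullagh (1989). We establish it for all $p$, by means of a random matrix theorem of Killip and Nenciu (2004). The main work is then to pass to the actual process. The key observation is that, to first order, the end of the sample acts like a common rescaling of all roots, and this leaves the law of the pivot unchanged.

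Section 2 fixes the terminology. Section 3 states the results, section 4 works out the orders one and two, and section 5 discusses limitations. The longer proofs are collected in four appendices.

\section{Confidence distributions}

Let $\theta$ be a vector parameter. A joint {\it confidence curve} is a data dependent function $cc(\theta)$ with values in $[0,1]$, such that $\{\theta: cc(\theta)\leq1-\alpha\}$ serves as a confidence region of level $1-\alpha$ for each $\alpha$. We measure its error at $\theta$ by
\begin{equation}
\sup_{0<\alpha<1}\left|P_\theta\{cc(\theta)\leq1-\alpha\}-(1-\alpha)\right|.\label{err}
\end{equation}
If $cc(\theta)=F\{W(\theta)\}$ for a statistic $W(\theta)\geq0$ and a continuous distribution function $F$ that is strictly increasing on $[0,\infty)$, then (\ref{err}) is the Kolmogorov distance between $F$ and the law of $W(\theta)$.

A prior gives a curve of the same kind. Its value at $\theta$ is the posterior probability of the highest posterior density region that has $\theta$ on its boundary. The error (\ref{err}) of this curve tells how well the prior reproduces confidence, at all levels simultaneously. This is the sense in which we will assess the flat prior.

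\section{The autoregressive model}

\subsection{Preliminaries}

Let $n>p\geq1$ and
\begin{equation}
Y_t=\phi_1Y_{t-1}+\cdots+\phi_pY_{t-p}+\sigma\varepsilon_t,\quad t=1,\ldots,n,\label{AR}
\end{equation}
where the $\varepsilon_t$ are independent $N(0,1)$, $\sigma>0$ is unknown and $Y_t=0$ for $t\leq0$. We identify $\bphi=(\phi_1,\ldots,\phi_p)'$ with the polynomial
$$\phi(z)=1-\sum_{j=1}^p\phi_jz^j=\prod_{j=1}^p(1-a_jz),$$
and likewise $\bpsi$ with $\psi(z)$. The $a_j$ are the characteristic roots, and $\Delta=1-\max_j|a_j|$. The set $\mathcal S$ of causal parameters, or the stationarity region, is given by $\Delta>0$.

Let $A(\bphi)=\sum_{t=1}^n(y_t-\sum_j\phi_jy_{t-j})^2$, and let $\hat\bphi$ minimize $A$ over $\R^p$. Twice the log likelihood ratio for testing the value $\bphi$ is
\begin{equation}
W=W(\bphi)=n\log\{A(\bphi)/A(\hat\bphi)\}.\label{W}
\end{equation}
Our reference distribution function $F_{n,p}$ is that of
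\begin{equation}
\begin{cases}\chi^2_p,&p\text{ even},\\ \chi^2_{p-1}-n\log B_n,&p\text{ odd},\end{cases}\label{F}
\end{equation}
where $B_n$ is Beta$\{(n+1)/2,1/2\}$ and independent of $\chi^2_{p-1}$, and $\chi_0^2=0$.

For a function on the unit circle, $\int f$ is its mean and $f_k$ is its $k$th Fourier coefficient. The $L^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $|\cdot|$ is the Euclidean norm.

\subsection{An exact pivot}

For $\bpsi\in\mathcal S$, the information matrix per observation, $\Omega(\bpsi)^{-1}$, has entries $\langle z^i/\psi,z^j/\psi\rangle$. The Jeffreys measure on $\mathcal S$ is
$$J(d\bpsi)=\{\det\Omega(\bpsi)\}^{-1/2}d\bpsi.$$
Since $\phi/\psi=1+\sum_j(\psi_j-\phi_j)z^j/\psi$, we have
\begin{equation}
\|\phi/\psi\|^2-1=(\bpsi-\bphi)'\Omega(\bpsi)^{-1}(\bpsi-\bphi).\label{KL}
\end{equation}
This is twice the Kullback--Leibler rate between the two processes, with the expectation taken under $\bpsi$. At $\bpsi=\hat\bphi$, it is the quadratic form in the Wald statistic and in the asymptotic confidence density of Larsson (2025).

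\begin{theorem}\label{T1}
Let $\iota_j=1$ for odd $j$ and $\iota_j=0$ for even $j$, and let ${\rm B}$ be the beta function. For all $\bphi\in\mathcal S$ and all real $N>0$,
\begin{equation}
\int_{\mathcal S}\|\phi/\psi\|^{-N}J(d\bpsi)=I_N:=\prod_{j=1}^p{\rm B}\left(\frac{N+\iota_j}2,\frac12\right).\label{IN}
\end{equation}
Hence, for every $r$, the volume $J\{\bpsi:\log\|\phi/\psi\|^2\leq r^2\}$ does not depend on $\bphi$. For even $p$, it equals the volume of the Euclidean ball of radius $r$. If $\bpsi$ has the density $I_n^{-1}\|\phi/\psi\|^{-n}$ with respect to $J$, then $n\log\|\phi/\psi\|^2$ has the distribution $F_{n,p}$.
\end{theorem}
\begin{proof}
See Appendix 1.
\end{proof}

The density in the theorem is the approximation of Daniels (1956), written in terms of the fitted coefficients.

\subsection{The confidence curve}

The following is our main result.

\begin{theorem}\label{T2}
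There is a constant $C_p$, depending only on $p$, such that in the model (\ref{AR}), for all $n>p$, $\sigma>0$ and $\bphi\in\mathcal S$,
$$\sup_x\left|P_{\bphi,\sigma}(W\leq x)-F_{n,p}(x)\right|\leq\frac{C_p}{(n\Delta)^3}.$$
For $p=1$, the exponent 3 cannot be replaced by a larger number.
\end{theorem}
\begin{proof}
See Appendix 2 for the bound, and section 4 for the last statement.
\end{proof}

Thus, $cc(\bphi)=F_{n,p}\{W(\bphi)\}$ is a joint confidence curve with error at most $C_p(n\Delta)^{-3}$. It is computed from a single least squares fit.

The remaining error is an end effect. To see this, consider the {\it circular} model, where the zero initial values are replaced by $Y_t=Y_{t+n}$ for $t\leq0$, both in (\ref{AR}) and in $A(\bphi)$. We keep the definition (\ref{W}).

\begin{theorem}\label{T3}
There are constants $C_p,c_p>0$, depending only on $p$, such that in the circular model, for all $n>p$, $\sigma>0$ and $\bphi\in\mathcal S$,
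$$\sup_x\left|P_{\bphi,\sigma}(W\leq x)-F_{n,p}(x)\right|\leq C_p\exp(-c_pn\Delta).$$
\end{theorem}
\begin{proof}
See Appendix 3.
\end{proof}

\subsection{Growing order}

In a regression with $p$ fixed regressors, $e^{-W/n}$ is Beta$\{(n-p)/2,p/2\}$. Then $W$ is centred near $-n\log(1-p/n)=p+p^2/(2n)+\cdots$, and the bias is negligible compared to $\sqrt p$ only if $p=o(n^{2/3})$. In the model (\ref{AR}), Theorem \ref{T2} forces the terms of orders $p^2/n$ and $p^3/n^2$ to vanish.

\begin{theorem}\label{T4}
Fix $\eta\in(0,1)$. In the model (\ref{AR}), as $n\to\infty$,
$$\sup_x\left|P_{\bphi,\sigma}(W\leq x)-P(\chi^2_p\leq x)\right|\to0,$$
uniformly over all $p$, $\sigma$ and $\bphi\in\mathcal S$ such that $p^{7/6}\leq\Delta\,n^{1-\eta}$.
\end{theorem}
\begin{proof}
See Appendix 4.
\end{proof}

No sparsity is assumed, and the ratio between the largest and the smallest value of the spectral density may grow exponentially with $p$.

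\subsection{Implied non informative prior}

Consider the prior $\sigma^{-a}d\bphi\,d\sigma$ on $\R^p\times(0,\infty)$, where $a\geq1$. By a Bayes region, we mean a highest density region of the marginal posterior of $\bphi$.

\begin{corollary}
Assume (\ref{AR}) with $\bphi\in\mathcal S$. The coverage of the $1-\alpha$ Bayes region is within $C_p(n\Delta)^{-3}$ of a number that depends only on $n,p,a$ and $\alpha$. If $p\leq2$ and $a=3$, this number is $1-\alpha$. For any fixed $p$ and $a=2+p/2+\iota_p/(2p)$, it is $1-\alpha+O(n^{-2})$, uniformly in $\alpha$.
\end{corollary}
\begin{proof}
The posterior density is proportional to $A(\bphi)^{-(n+a-1)/2}$. So the Bayes regions are of the form $\{W\leq x\}$, and the posterior law of $e^{-W/n}$ is Beta$\{(n+a-1-p)/2,p/2\}$. Hence, $x$ does not depend on the data, and Theorem \ref{T2} gives the first claim. For $p\leq2$ and $a=3$, the posterior law of $W$ is exactly $F_{n,p}$.

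In general, both laws give $y=W/n$ a density proportional to
$$e^{-ny/2}y^{p/2-1}\{1-by+O(y^2e^{Cy})\},$$
where the braces do not depend on $n$. For the posterior, $b=(a-2-p/2)/2$. For $F_{n,p}$, we have $b=0$ if $p$ is even and $b=1/4$ if $p=1$. Convolution with a gamma density gives $b=1/(4p)$ for all odd $p$. The stated $a$ equates the two values of $b$, and then the laws differ by $O(n^{-2})$.
\end{proof}

\section{Examples}

For $p=2$, let $\bX$ be the matrix of lagged observations. The $1-\alpha$ region of Theorem \ref{T2} is
$$(\hat\bphi-\bphi)'\bX'\bX(\hat\bphi-\bphi)\leq(\alpha^{-2/n}-1)A(\hat\bphi).$$
This is also the Bayes region for the prior $\sigma^{-3}d\bphi\,d\sigma$. For $\bphi\in\mathcal S$, its coverage is unchanged if we intersect it with the stationarity triangle.

For $p=1$ and $\phi_1=0$, the cancellation can be seen by hand. Put $S=\sum_{t=2}^{n-1}\varepsilon_t\varepsilon_{t-1}$ and $H=\sum_{t=1}^{n-1}\varepsilon_t^2$, so that
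$$|\varepsilon|^2(1-e^{-W/n})=(S+\varepsilon_n\varepsilon_{n-1})^2/H.$$
By spherical symmetry, $W$ is independent of $|\varepsilon|$, and $S/H$ is independent of $H$. Since $E(S^2)=n-2$, the variable $U=n(1-e^{-W/n})$ has the expectation
$$E(U)=\frac{n-2}{n+1}+\frac1{n-1}=\frac n{n+2}+\frac6{(n^2-1)(n+2)}.$$
Under $F_{n,1}$, the expectation is $n/(n+2)$. Under both laws, $0\leq U\leq n$, and for any $\delta>0$ the probability of $U>n^\delta$ decays faster than all powers of $n$. By integrating the distribution functions, we find that their Kolmogorov distance is at least $n^{-3-\delta}$ for large $n$. This proves the last statement of Theorem \ref{T2}.

\section{Concluding remarks}

For causal Gaussian autoregressions, likelihood ellipsoids have a parameter free calibration that is accurate to order $n^{-3}$. This gives the flatness of the implied prior a precise meaning in terms of coverage.

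The assumptions matter. The results concern the whole coefficient vector, and not single coefficients or one-sided bounds. With an estimated intercept, already the Bartlett factor depends on $\bphi$ (van Giersbergen, 2009). At a unit root, the limit law is not $\chi^2$, so the bound cannot be free of $\Delta$. We have not computed the constants $C_p$, and we do not know whether the exponent $6/7$ is the best possible.

\section*{Appendix 1: Proof of theorem \ref{T1}}

Parametrize $\mathcal S$ by the partial autocorrelations $\kappa\in(-1,1)^p$ (Barndorff-Nielsen and Schou, 1973). The Durbin--Levinson recursion gives
$$\|1/\psi\|^2=\prod_j(1-\kappa_j^2)^{-1},\qquad\det\Omega(\bpsi)=\prod_j(1-\kappa_j^2)^j,$$
$$d\bpsi=\prod_j(1-\kappa_j)^{\lfloor j/2\rfloor}(1+\kappa_j)^{\lfloor(j-1)/2\rfloor}d\kappa.$$
So $\|1/\psi\|^{-N}J(d\bpsi)$ is a product measure of total mass $I_N$, with factors
\begin{equation}
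(1-\kappa_j^2)^{(N-1)/2}\ \ (j\text{ odd}),\qquad(1-\kappa_j)^{N/2}(1+\kappa_j)^{N/2-1}\ \ (j\text{ even}).\label{kap}
\end{equation}
Let $h(\kappa)=\|\phi/\psi\|^2/\|1/\psi\|^2$. This equals $\int|\phi|^2d\mu$ for every symmetric probability measure $\mu$ on the circle whose first $p$ partial autocorrelations are $\kappa$. It is continuous and bounded away from zero. We have to show that $E\{h(\kappa)^{-N/2}\}=1$ under the normalized law (\ref{kap}).

We use the following result of Killip and Nenciu (2004, Theorem 2 and section 5, with $a=b=-1/2$). Let $\beta>0$, and let $x_i=2\cos\theta_i$, $i=1,\ldots,m$, have a joint density proportional to
$$\prod_{i<k}|x_i-x_k|^\beta\prod_i(4-x_i^2)^{-1/2}.$$
Independently, let $(w_1,\ldots,w_m)$ be Dirichlet with all parameters $\beta/2$. Let $\mu$ have mass $w_i/2$ at each of $e^{\pm{\rm i}\theta_i}$. Then the partial autocorrelations (Verblunsky coefficients) $\kappa_1,\ldots,\kappa_{2m-1}$ of $\mu$ are independent, with densities proportional to $(1-\kappa_j)^{s_j-1}(1+\kappa_j)^{t_j-1}$, where
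\begin{align*}
s_j&=t_j=(2m-j-1)\beta/4+1/2&&(j\text{ odd}),\\
s_j&=(2m-j-2)\beta/4+1,\quad t_j=(2m-j)\beta/4&&(j\text{ even}).
\end{align*}

Take $\beta=N/m$ and let $m\to\infty$. This is the high temperature limit of random matrix theory, cf.\ Trinh and Trinh (2021). The law of $(\kappa_1,\ldots,\kappa_p)$ converges to (\ref{kap}). The Dirichlet parameters sum to $N/2$, so the classical formula for Dirichlet means (cf.\ Cifarelli and Regazzini, 1990) gives
\begin{equation}
E\Big\{\sum_iw_i|\phi(e^{{\rm i}\theta_i})|^2\Big\}^{-N/2}=E\exp\Big\{-\frac Nm\sum_i\log|\phi(e^{{\rm i}\theta_i})|\Big\}.\label{dir}
\end{equation}
Compare the law of the $\theta_i$ with that of independent uniform angles on $(0,\pi)$. Write the Vandermonde determinant in terms of the monic polynomials $1$ and $2\cos k\theta$. Hadamard's inequality then gives $\prod_{i<k}|x_i-x_k|^\beta\leq(2\sqrt m)^N$. For independent uniform angles, $E\log|x_1-x_2|=0$, so the normalizing constant is at least 1 by Jensen's inequality. The density ratio is therefore at most $(2\sqrt m)^N$.

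Now, $\log|\phi|$ is bounded and has mean zero, as $\phi$ is causal. By Hoeffding's inequality and the polynomial bound on the density ratio, the exponent in (\ref{dir}) tends to zero in probability. It is bounded, so (\ref{dir}) tends to 1. This proves (\ref{IN}).

The other statements follow from the uniqueness of Laplace transforms, since ${\rm B}\{(N+1)/2,1/2\}\,{\rm B}(N/2,1/2)=2\pi/N$.

For later use, note that the balls $\{\bpsi\in\mathcal S:\|\phi/\psi\|^2\leq k\}$ are connected. Indeed, consider the positive definite Toeplitz forms $q$ on polynomials of degree at most $p$ for which $q(\phi)\leq k\min_\bpsi q(\psi)$. They form a convex set, and the ball is its image under the continuous Yule--Walker map.

\section*{Appendix 2: Proof of theorem \ref{T2}}

We may take $\sigma=1$. Put
$$\tau=4/\Delta,\qquad\nu=n/\tau,\qquad\ell=\log^2\nu.$$
In this appendix and the next, all constants, including those in $O(\cdot)$, depend only on $p$. We may assume that $\nu$ exceeds such a constant.

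Vectors in $\R^n$ are indexed by $0,\ldots,n-1$ and identified with polynomials. Let $\bT(f)=(f_{j-k})$ be the $n\times n$ Toeplitz matrix of $f$. For power series, $\bT(f)$ is multiplication by $f$ modulo $z^n$.

\subsection*{Local coordinates}

The norm
$$\|f\|_*=\sum_k|f_k|e^{|k|/\tau}+\Big(\tau\sum_k|f_k|^2e^{2|k|/\tau}\Big)^{1/2}$$
is submultiplicative by Young's inequality. Let $V_\phi=\{zb(z)/\phi(z):\deg b<p\}$. Its complexification has the Takenaka--Malmquist orthonormal basis
\begin{equation}
\frac{z(1-|a_j|^2)^{1/2}}{1-a_jz}\prod_{i<j}\frac{z-\bar a_i}{1-a_iz},\qquad j=1,\ldots,p.\label{TM}
\end{equation}
We have $1-e^{1/\tau}|a_j|\geq(1-|a_j|)/2$. By summing geometric series, the first factor in (\ref{TM}) has $\|\cdot\|_*$ norm $O(\sqrt\tau)$, and each of the others has weighted $\ell^1$ norm $O(1)$. So $\|g\|_*\leq C\sqrt\tau\|g\|$ on $V_\phi$.

Choose a real orthogonal basis $g_1,\ldots,g_p$ of $V_\phi$ with $\|g_j\|^2=1/\tau$. Then $\|g_j\|_*\leq C$. For $u\in\R^p$, put
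$$g_u=\sum_ju_jg_j,\qquad\psi_u=\phi\cdot(1-g_u).$$
This is an affine parametrization of all coefficient vectors. We write $P_u$ for the law of the data under $\psi_u$. On a small fixed ball, where $\|g_u\|_*\leq1/2$, the polynomial $\psi_u$ is causal, and we define
$$\gamma_j=\frac{g_j}{1-g_u},\qquad(\Gamma_u)_{ij}=\tau\sum_{l\geq1}\gamma_{i,l}\gamma_{j,l},\qquad(D_u)_{ij}=\sum_{l\geq1}l\,\gamma_{i,l}\gamma_{j,l}.$$
The $\gamma_j$ depend on $u$ and form a basis of $V_{\psi_u}$.

Call a function {\it regular} if it does not depend on $n$, and is holomorphic and bounded by a constant on a complex ball of constant radius about the origin. The matrices $\Gamma_u$ and $D_u$ are regular, and $\Gamma_0={\bf I}$. From now on, $|u|\leq u_1$ for a sufficiently small constant $u_1$.

We will need to vary the true parameter, so let it be $u_*$, where $|u_*|\leq u_1/4$. The theorem concerns $u_*=0$. As in (\ref{KL}),
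\begin{equation}
\|\psi_{u_*}/\psi_u\|^2=1+\tau^{-1}(u-u_*)'\Gamma_u(u-u_*),\qquad J(du)=\tau^{-p/2}(\det\Gamma_u)^{1/2}du.\label{loc}
\end{equation}

\subsection*{The end effect}

Let $e=e^u=\bT(\psi_u)y$ be the residual vector, which is standard normal under $P_u$. The regressors $X_j=\bT(\phi g_j)y=\bT(\gamma_j)e$ do not depend on $u$. Let $H=(X_i'X_j)$, which is almost surely positive definite, and put
$$S_j^u=X_j'e=\int|e|^2\re\gamma_j,\qquad x_j=\sqrt\tau\sum_{l=1}^n\gamma_{j,l}\,e_{n-l}.$$
Here, $x_j/\sqrt\tau$ is the coefficient of $z^n$ in $\phi g_jy$, so $x$ does not depend on $u$ either. We now express $H$ through $Z^u=(e'e,S^u,x)\in\R^{2p+1}$.

The functions $1,\re\gamma_1,\ldots,\re\gamma_p$ are linearly independent. Each of them is an even trigonometric polynomial of degree at most $p$, divided by $|\psi_u|^2$. By counting dimensions, they span all such ratios. In particular, $\re(\gamma_i\bar\gamma_j)$ is the sum of $(\Gamma_u)_{ij}/\tau$ and a linear combination of the $\re\gamma_k$. Hence, $\langle\gamma_ie,\gamma_je\rangle$ is the sum of $e'e\,(\Gamma_u)_{ij}/\tau$ and a linear function of $S^u$.

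To get $H_{ij}$, we must remove the coefficients of order $n+k$, $k\geq0$, from $\gamma_ie$ and $\gamma_je$. The shifted series $\gamma_i^{(k)}=\sum_{l\geq1}\gamma_{i,l+k}z^l$ belongs to $V_{\psi_u}$, because one shift takes $zb/\psi_u$ to $\{b-b(0)\psi_u\}/\psi_u$. With $(C_k)_{ij}=\tau\sum_l\gamma_{i,l+k}\gamma_{j,l}$, the coefficient of $z^{n+k}$ in $\gamma_ie$ is therefore $\tau^{-1/2}(C_k\Gamma_u^{-1}x)_i$. We conclude that
\begin{equation}
H=\frac{e'e}\tau\Gamma_u+L_u(S^u)-R(u,x),\qquad R(u,x)=\frac1\tau\sum_{k\geq0}C_k\Gamma_u^{-1}xx'\Gamma_u^{-1}C_k',\label{H}
\end{equation}
where $L_u$ is linear. As $C_k=O(e^{-k/\tau})$, the entries of $R$ are quadratic forms in $x$ with regular coefficients. Let $N_u$ be the $N(0,\Gamma_u)$ density. Then
\begin{equation}
\int R(u,x)_{ij}N_u(x)dx=\sum_{k\geq0}\langle\gamma_i^{(k)},\gamma_j^{(k)}\rangle=(D_u)_{ij}.\label{RD}
\end{equation}

\subsection*{A local expansion}

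\begin{lemma}\label{L}
Under $P_u$, the vector $Z^u$ has a bounded continuous density $\pi_u$. Uniformly in $|u|\leq u_1$ and $\xi\in\R^p$,
$$\pi_u(n,0,\xi)=c_n(\det\Gamma_u)^{-1/2}\Big[N_u(\xi)\Big\{1+\sum_{j=1}^3\nu^{-j}\tilde P_j(u,\xi)\Big\}+O(\nu^{-4})\Big].$$
Here, $c_n$ depends only on $n,\tau,p$, and the $\tilde P_j$ are polynomials in $\xi$ of bounded degree with regular coefficients.
\end{lemma}
\begin{proof}
For $t\in\R^{p+1}$, let
\begin{equation}
f^t(z)=\tau^{-1/2}t_0+\frac12\sum_{j=1}^pt_j\{\gamma_j(z)+\gamma_j(1/z)\},\qquad{\bf A}=\bT(f^t).\label{ft}
\end{equation}
Then $\|f^t\|_*\leq C|t|$ and $e'{\bf A}e=\tau^{-1/2}t_0e'e+\sum_jt_jS_j^u$. Let ${\bf B}$ have the columns $\sqrt\tau(\gamma_{j,1},\ldots,\gamma_{j,n})'$. Since ${\bf A}$ is invariant under time reversal,
\begin{align*}
\chi(t,\omega)&:=E\exp\{{\rm i}(e'{\bf A}e-\tr{\bf A})+{\rm i}\omega'x\}\\
&=\det({\bf I}-2{\rm i}{\bf A})^{-1/2}\exp\{-{\rm i}\tr{\bf A}-\tfrac12\omega'{\bf B}'({\bf I}-2{\rm i}{\bf A})^{-1}{\bf B}\omega\}.
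\end{align*}
Write $f=f^t$. For $m\geq2$,
\begin{equation}
\tr{\bf A}^m=\sum_{k_1+\cdots+k_m=0}f_{k_1}\cdots f_{k_m}(n-\varrho)_+,\label{trace}
\end{equation}
where $\varrho\leq\sum|k_i|$ is the range of the partial sums of the $k_i$. By the inequalities of Young and Cauchy--Schwarz,
$$\sum_{k_1+\cdots+k_m=0}\prod_i|f_{k_i}|e^{|k_i|/\tau}\leq\tau^{-1}\|f\|_*^m.$$
Moreover, $(n-\varrho)_+=n-\varrho+(\varrho-n)_+$, where $\varrho\leq\tau e^{\varrho/\tau}$ and $(\varrho-n)_+\leq\tau e^{-\nu}e^{\varrho/\tau}$. It follows that
$$\tr{\bf A}^m=\nu\alpha_m+\beta_m+O(e^{-\nu}\|f\|_*^m),$$
where $\alpha_m=\tau\int f^m$ and $\beta_m$ are free of $n$ and bounded by $\|f\|_*^m$.

Similarly, an entry of ${\bf B}'{\bf A}^m{\bf B}$ is a sum of terms $\tau\gamma_{i,l_0}f_{l_0-l_1}\cdots f_{l_{m-1}-l_m}\gamma_{j,l_m}$ over $1\leq l_0,\ldots,l_m\leq n$. The sum over all positive indices is $O(\|f\|_*^m)$. If some index exceeds $n$, then $l_0+\sum_k|l_k-l_{k+1}|>n$, so those terms contribute $O(e^{-\nu}\|f\|_*^m)$. These estimates also hold for complex $u$ and $t$. Summing over $m$, we get for $|t|\leq c$ that
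$$\log\chi=\nu K_0(u,t)+K_1(u,t)-\tfrac12\omega'\Sigma(u,t)\omega+O\{e^{-\nu}(1+|\omega|^2)\},$$
with regular $K_0,K_1,\Sigma$. Here, $K_1(u,0)=0$, $\Sigma(u,0)=\Gamma_u$ and
$$K_0=-t_0^2-\tfrac12\sum_{i,j\geq1}t_i(\Gamma_u)_{ij}t_j+O(|t|^3).$$

For all real $t$, the eigenvalues of ${\bf A}$ are $O(|t|)$, and their squares sum to at least $c\nu|t|^2$. Also, ${\bf B}'{\bf B}=\Gamma_u+O(e^{-\nu})$ and $\re({\bf I}-2{\rm i}{\bf A})^{-1}=({\bf I}+4{\bf A}^2)^{-1}$. The concavity of the logarithm gives
\begin{equation}
|\chi(t,\omega)|\leq(1+|t|^2)^{-c\nu}\exp\{-c|\omega|^2/(1+|t|^2)\}.\label{glob}
\end{equation}
So $\chi$ is integrable, and $\pi_u(n,0,\xi)$ is proportional to $\iint\chi(t,\omega)e^{-{\rm i}\omega'\xi}dt\,d\omega$.

Put $t=\delta s$, where $\delta=\nu^{-1/2}$. By (\ref{glob}), we may restrict the integral to $|s|,|\omega|\leq\ell$, at a cost smaller than every power of $1/\nu$. Expand
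$$\exp\{\delta^{-2}K_0(u,\delta s)+K_1(u,\delta s)-\tfrac12\omega'\Sigma(u,\delta s)\omega\}$$
in $\delta$ up to order 7. The remainder is bounded by $\delta^8$ times a polynomial times a Gaussian function. The expression is invariant under $(\delta,s)\mapsto(-\delta,-s)$, so the odd powers of $\delta$ integrate to zero. Gaussian integration of the even powers gives the result.
\end{proof}

\subsection*{The density of the estimator}

Let $\hat u$ be the least squares estimator, $n\hat v$ the residual sum of squares and $\hat\xi=x/\sqrt{\hat v}$. We work with
$$Q=n(e^{W/n}-1)=(\hat u-u_*)'H(\hat u-u_*)/\hat v.$$
The density of $(\hat u,\hat\xi)$ is found by a device of Durbin (1980) and Skovgaard (1990). Let $h$ be continuous with compact support in $\{|u|<u_1,\ v>0\}$. Let $k_\delta$ be a probability density on the ball of radius $\delta$ in $\R^p$. As $S^u=H(\hat u-u)$,
$$\int k_\delta(S^u)\det H\;h(u,|e^u|^2/n,x)\,du\to h(\hat u,\hat v,x)$$
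boundedly as $\delta\to0$. Take expectations under $P_{u_*}$, and for each $u$ change the measure to $P_u$. By (\ref{H}), both $H$ and the likelihood ratio are continuous functions of $Z^u$. Thus, $(\hat u,\hat v,x)$ has the density
$$n\,\pi_u(nv,0,x)\det H\,\exp\{-(u-u_*)'H(u-u_*)/2\},$$
where, with $\xi=x/\sqrt v$,
$$H=v\nu M,\qquad M=\Gamma_u-\nu^{-1}R(u,\xi).$$
Scaling of $e$ shows that $\pi_u(nv,0,x)=v^{(n-3p)/2-1}e^{-n(v-1)/2}\pi_u(n,0,\xi)$. Change variables from $x$ to $\xi$, integrate out $v$ and use Lemma \ref{L}. For $|u|<u_1$ and $|\xi|\leq\ell$, the density of $(\hat u,\hat\xi)$ becomes
\begin{equation}
c_n'(1+Q/n)^{-n/2}m_n(u,\xi),\qquad Q=\nu(u-u_*)'M(u-u_*),\label{dens}
\end{equation}
where
$$m_n(u,\xi)=(\det\Gamma_u)^{1/2}N_u(\xi)\Big\{1+\sum_{j=1}^3\nu^{-j}P_j(u,\xi)\Big\}+O(\nu^{-4}).$$
The $P_j$ are polynomials of the same kind as the $\tilde P_j$. Neither $c_n'$ nor $m_n$ depends on $u_*$.

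The rest of the sample space is negligible. Under $P_{u_*}$, the entries of $S^{u_*}$ and $H-\nu\Gamma_{u_*}$ are Gaussian polynomials of degree two with second moments $O(\nu)$. The vector $x$ is normal with bounded covariance, and $|e^{u_*}|^2$ is $\chi^2_n$. Polynomials of degree two have exponential tails on the scale of their $L^2$ norm, so
\begin{equation}
P_{u_*}(|\hat u|<u_1,\ |\hat\xi|\leq\ell,\ Q\leq\ell^2)=1-O(\nu^{-3}).\label{good}
\end{equation}

\subsection*{Volumes}

For $r$ less than a small constant, let $\mathcal V(r)$ be the integral of $m_n$ over
$$|u|<u_1,\qquad|\xi|\leq\ell,\qquad(u-u_*)'M(u-u_*)\leq r^2.$$
We claim that
\begin{equation}
\mathcal V(r)=r^p\{G_0(r)+\nu^{-1}G_1(r)+\nu^{-2}G_2(r)+O(\nu^{-3})\},\quad G_j(r)=G_j(0)+O(r^2),\label{vol}
\end{equation}
where the $G_j$ are bounded and free of $n$.

Indeed, $P_3$ and the remainder in $m_n$ contribute $O(r^p\nu^{-3})$. In the other terms, write $\epsilon$ for $1/\nu$. For fixed $\xi$ and $0\leq\epsilon\leq c/(1+|\xi|^2)$, the map $u\mapsto\zeta=\{\Gamma_u-\epsilon R(u,\xi)\}^{1/2}(u-u_*)$ has a derivative close to the identity. After this change of variables, the integral over $u$ takes the form $r^p\int_{|\zeta|\leq1}k(r\zeta,\xi,\epsilon)d\zeta$. The function $k$ and its derivatives of order at most four in its first and last arguments are $O(e^{-c|\xi|^2})$. Expand to second order in $\epsilon$, and extend the integrals of the coefficients to all $\xi\in\R^p$. This gives the first part of (\ref{vol}). The second part holds because the unit ball is symmetric.

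Let $\mathcal B_r=\{|u|<u_1:(u-u_*)'\Gamma_u(u-u_*)\leq r^2\}$. It stays away from $|u|=u_1$. By (\ref{loc}) and the connectedness noted in Appendix 1, it is the entire ball $\{\bpsi\in\mathcal S:\|\psi_{u_*}/\psi\|^2\leq1+r^2/\tau\}$. Hence,
\begin{equation}
\mathcal V_0(r):=r^pG_0(r)=\tau^{p/2}J(\mathcal B_r),\label{V0}
\end{equation}
which is determined by Theorem \ref{T1}.

The term $r^pG_1(r)$ has two parts. One comes from $P_1$. The other comes from the motion of the boundary, and is a surface integral that is linear in $R$. By (\ref{RD}), the latter equals
\begin{equation}
\frac d{d\epsilon}\Big|_{\epsilon=0}\int{\bf 1}\{(u-u_*)'(\Gamma_u-\epsilon D_u)(u-u_*)\leq r^2\}(\det\Gamma_u)^{1/2}du.\label{bdry}
\end{equation}

To evaluate (\ref{bdry}), we rescale the roots. For small $\epsilon\geq0$, put $\rho=e^{-\epsilon/(2\tau)}$, and use $u\mapsto\psi_u(\rho z)$ as coordinates. Then (\ref{loc}) holds with $\Gamma_u$ replaced by the matrix $\Gamma_u^\epsilon$ with entries
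$$\tau\sum_le^{-\epsilon l/\tau}\gamma_{i,l}\gamma_{j,l}=(\Gamma_u-\epsilon D_u)_{ij}+O(\epsilon^2).$$
Theorem \ref{T1}, applied with the centre $\psi_{u_*}(\rho z)$, shows that
$$\int{\bf 1}\{(u-u_*)'\Gamma_u^\epsilon(u-u_*)\leq r^2\}(\det\Gamma_u^\epsilon)^{1/2}du$$
does not depend on $\epsilon$. On differentiating, we find that (\ref{bdry}) equals the integral of $\frac12\tr(\Gamma_u^{-1}D_u)(\det\Gamma_u)^{1/2}$ over $\mathcal B_r$. Therefore,
\begin{equation}
r^pG_1(r)=\int_{\mathcal B_r}b(u)(\det\Gamma_u)^{1/2}du,\quad b(u)=\int P_1(u,\xi)N_u(\xi)d\xi+\tfrac12\tr(\Gamma_u^{-1}D_u).\label{G1}
\end{equation}
The function $b$ depends neither on $n$ nor on $u_*$.

\subsection*{Conclusion}

By (\ref{dens}) and (\ref{good}), for $q\leq\ell^2$,
\begin{equation}
P_{u_*}(Q\leq q)=c_n'\int_{\nu r^2\leq q}(1+r^2/\tau)^{-n/2}d\mathcal V(r)+O(\nu^{-3}).\label{PQ}
\end{equation}
Let $\tilde F(q)=F_{n,p}\{n\log(1+q/n)\}$, so that $\tilde F(\ell^2)=1-O(\nu^{-3})$. With $\mathcal V_0$ in place of $\mathcal V$, the integral equals $\tau^{p/2}I_n\tilde F(q)$, by (\ref{V0}) and Theorem \ref{T1}. The factor $\tau^{p/2}I_n$ is of exact order $\nu^{-p/2}$.

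We have $(1+r^2/\tau)^{-n/2}\leq e^{-\nu r^2/4}$ for $r\leq1$. Hence, by partial integration, an error $O\{\delta r^p(1+\nu r^2)\}$ in $\mathcal V$ changes the integral by $O(\delta\nu^{-p/2})$, uniformly in $q$. We use this twice.

First, (\ref{vol}) and (\ref{G1}) give
$$\mathcal V(r)=\{1+b(u_*)/\nu\}\mathcal V_0(r)+O\{\nu^{-2}r^p(1+\nu r^2)\}.$$
Taking $q=\ell^2$ in (\ref{PQ}), we get
$$c_n'\tau^{p/2}I_n\{1+b(u_*)/\nu+O(\nu^{-2})\}=1.$$
The factor outside the braces does not depend on $u_*$. Letting $n\to\infty$ with $\bphi$ fixed, we conclude that $b$ is constant on $|u|\leq u_1/4$. By (\ref{G1}), $G_1(r)=b(0)G_0(r)$ for $u_*=0$ and small $r$.

Second, return to the given $n$, with $u_*=0$. Now (\ref{vol}) reads
$$\mathcal V(r)=\Big\{1+\frac{b(0)}\nu+\frac{G_2(0)}{G_0(0)\nu^2}\Big\}\mathcal V_0(r)+O\{\nu^{-3}r^p(1+\nu r^2)\}.$$
So $P_0(Q\leq q)=c''\{\tilde F(q)+O(\nu^{-3})\}+O(\nu^{-3})$ for $q\leq\ell^2$, where $c''$ does not depend on $q$. The choice $q=\ell^2$ shows that $c''=1+O(\nu^{-3})$. For $q>\ell^2$, both distribution functions are $1-O(\nu^{-3})$. Since $\nu=n\Delta/4$, the bound follows.

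\section*{Appendix 3: Proof of theorem \ref{T3}}

We keep the notation of Appendix 2, with $u=0$. In the circular model, $A(\bpsi)=\int|\psi|^2d\mu$, where $\mu$ is the periodogram measure on the $n$th roots of unity $\omega_k$. Let $f^t$ be as in (\ref{ft}), and define $Z\in\R^{p+1}$ by $t'Z=\int f^t|\phi|^2d\mu$. The functions $f^t|\phi|^2$ exhaust the even trigonometric polynomials of degree at most $p$, so $W$ is a function of $Z$. As $t'Z$ is a quadratic form in $\varepsilon$ with eigenvalues $f^t(\omega_k)$,
\begin{equation}
Ee^{{\rm i}t'Z}=\exp\Big[-\frac12\sum_k\log\{1-2{\rm i}f^t(\omega_k)\}\Big].\label{cf1}
\end{equation}

Next, draw $(\bpsi,v)\in\mathcal S\times(0,\infty)$ from the law proportional to
$$v^{n/2-1}\exp(-v\|\phi/\psi\|^2/2)\,dv\,J(d\bpsi).$$
Define $Z^*$ like $Z$, with $\mu$ replaced by the measure with density $v/|\psi|^2$. The corresponding value of $W$ is $n\log\|\phi/\psi\|^2$, which has the law $F_{n,p}$ by Theorem \ref{T1}.

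For small real $t$, the Fej\'er--Riesz theorem gives $(1-2f^t)|\phi|^2=\lambda|\tilde\phi|^2$, with $\tilde\phi$ causal and $\log\lambda=\int\log(1-2f^t)$. By (\ref{IN}) for $\phi$ and for $\tilde\phi$, we have $Ee^{t'Z^*}=\lambda^{-n/2}$. Analytic continuation yields
\begin{equation}
Ee^{{\rm i}t'Z^*}=\exp\Big\{-\frac n2\int\log(1-2{\rm i}f^t)\Big\}.\label{cf2}
\end{equation}

For $m\geq2$, the $k$th Fourier coefficient of $(f^t)^m$ is bounded by $\tau^{-1}e^{-|k|/\tau}(C|t|)^m$, as after (\ref{trace}). The same is true for $m=1$ when $|k|\geq\tau$. To see this, take an orthonormal basis $b_j$ of $V_\phi$, and choose $1\leq l\leq\tau$ with $\sum_jb_{j,l}^2\leq2p/\tau$. For $g\in V_\phi$, the $k$th coefficient of $g$ is the $l$th coefficient of $g^{(k-l)}\in V_\phi$. It is therefore bounded by $(2p/\tau)^{1/2}\|g^{(k-l)}\|\leq C\tau^{-1}e^{-k/\tau}\|g\|_*$.

Now, $\sum_kh(\omega_k)-n\int h=n\sum_{j\neq0}h_{jn}$. So for $|t|\leq c$, the exponents in (\ref{cf1}) and (\ref{cf2}) differ by $O(\nu e^{-\nu})$. For all $t$, the argument for (\ref{glob}) bounds both characteristic functions by $(1+|t|^2)^{-c\nu}$. By Fourier inversion, the densities of $Z$ and $Z^*$ differ by at most $Ce^{-c'\nu}$ everywhere.

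The covariance matrix of $Z^*$ is $O(\nu)$. Integrate the difference of the densities over the ball of radius $e^{c'\nu/(2p+2)}$ about $EZ^*$, and apply Chebyshev's inequality to $Z^*$ outside it. The total variation distance between $Z$ and $Z^*$ is then exponentially small in $\nu$, which proves the theorem.

\section*{Appendix 4: Proof of theorem \ref{T4}}

It suffices to consider sequences $(p,\bphi)$ that satisfy the condition. For bounded $p$, Theorem \ref{T2} applies, so assume that $p\to\infty$. Put $\lambda=p/\Delta$ and $m=\lceil\lambda\log^2n\rceil$. Then
\begin{equation}
\lambda/n\leq n^{-\eta},\qquad p(\lambda/n)^3\leq n^{-3\eta}\sqrt p.\label{rate}
\end{equation}
Constants no longer depend on $p$. We write $X\prec x$ if $(E|X|^k)^{1/k}\leq C_{k,\delta}n^\delta x$ for all $k\geq1$ and $\delta>0$. We use repeatedly that all moment norms of a Gaussian polynomial of bounded degree are comparable.

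\subsection*{A polynomial approximation}

Let $b_1,\ldots,b_p$ be a real orthonormal basis of $V_\phi$, and $b_v=\sum_jv_jb_j$. For $|z|\leq1+1/(2\lambda)$, we have $|1-a_jz|\geq(1-|a_j|)/2$, and each factor of the product in (\ref{TM}) has squared modulus at most $1+10/p$. Hence, on this disc and by Cauchy's estimate,
\begin{equation}
\sum_j|b_j(z)|^2\leq C\lambda,\qquad|b_{j,k}|\leq C\sqrt\lambda\,e^{-k/(3\lambda)}.\label{bj}
\end{equation}
Truncating the $b_j$ at degree $m$ thus causes errors smaller than every power of $1/n$.

Consider a sample size $N$ with $m\leq N\leq n$. Let $\varepsilon(z)$ be the polynomial of the $N$ innovations, so that $\|\varepsilon\|_\infty\prec\sqrt N$. Let $\Pi$ be the projection on the frequencies $0,\ldots,N-1$. For trigonometric polynomials $f$ of degree at most $m$,
\begin{equation}
\sup_{\|f\|=1}\left|N^{-1}\|\Pi(f\varepsilon)\|^2-1\right|\prec(\lambda/N)^{1/2}.\label{iso}
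\end{equation}
Indeed, in $\int|f|^2|\varepsilon(z)|^2$ we may replace $|\varepsilon(z)|^2$ by its Fourier sum of order $2m$. At each point, this sum has mean $N$ and variance $O(mN)$. A grid of polynomial size shows that its maximal deviation from $N$ is $\prec\sqrt{mN}$. The coefficients removed by $\Pi$ involve only the first and the last $m$ innovations, and their sum of squares is $\prec m$, uniformly in $f$.

Let $\bX$ have the columns $\bT(b_j)\varepsilon$, and define
$$s=N^{-1/2}\bX'\varepsilon,\qquad{\bf G}={\bf I}-N^{-1}\bX'\bX,\qquad\Lambda_{ij}=(\nabla s_i)'\nabla s_j,$$
where the gradients are taken in $\varepsilon$. Then ${\rm Cov}(s)\leq{\bf I}$ and $v'\Lambda v=N^{-1}\|\Pi(2\varepsilon\re b_v)\|^2$. By (\ref{iso}), in operator norm,
\begin{equation}
\|{\bf G}\|+\|\Lambda-2{\bf I}\|\prec(\lambda/N)^{1/2},\qquad|s|\prec\sqrt p.\label{GL}
\end{equation}
The explained sum of squares is $Q_0=|\varepsilon|^2(1-e^{-W/N})=s'({\bf I}-{\bf G})^{-1}s$. Put $U=\sum_{k=0}^5s'{\bf G}^ks$. For $N=n$, the probability of $\|{\bf G}\|>1/2$ is smaller than every power of $1/n$, and $Q_0\leq|\varepsilon|^2$. Therefore,
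\begin{equation}
Q_0-U\prec p(\lambda/n)^3.\label{QU}
\end{equation}

\subsection*{The mean}

Let $\mu(N)=E(U)$ at sample size $N$, with $p$ and $\bphi$ held fixed. By Wick's formula, $N^{k+1}E(s'{\bf G}^ks)$ is a sum of $O(p^{k+1})$ products. Each factor is either $N$ or the trace of a product of matrices $\bT(b_j)$ and $\bT(b_j)'$. Since $\tr\bT(b_j)=0$, a nonzero product has at most $k+1$ factors. As in (\ref{trace}), and by (\ref{bj}), each trace is an affine function of $N$ with coefficients $O(\lambda^C)$, plus $O(\lambda^Ce^{-cN/\lambda})$. Hence, for all $N>p$,
\begin{equation}
\mu(N)=\sum_{j=0}^6\mu_jN^{-j}+O(\lambda^Ce^{-cN/\lambda}),\label{mu}
\end{equation}
where the $\mu_j$ do not depend on $N$.

By (\ref{GL}), $\mu(N)\prec p$ for $N=m,2m,\ldots,7m$. Polynomial interpolation at these seven points gives $\mu_j\prec p\lambda^j$.

To identify $\mu_0,\mu_1,\mu_2$, let $N\to\infty$ with $p$ and $\bphi$ fixed. By (\ref{QU}) for this fixed model, $\mu(N)=E(Q_0)+o(N^{-2})$. Since $W$ is independent of $|\varepsilon|$, we have $E(Q_0)=E\{N(1-e^{-W/N})\}$. The variable in braces is at most $N$, and it exceeds $N^{1/2}$ with a probability smaller than every power of $1/N$. The same holds under $F_{N,p}$. So by Theorem \ref{T2}, the expectation may be computed under $F_{N,p}$, with an error $o(N^{-2})$. This gives $\mu(N)=h(1/N)+o(N^{-2})$, where
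$$h(x)=x^{-1}\{1-(1+2x)^{-\lceil p/2\rceil}(1+x)^{\iota_p}\}.$$
Thus, $\mu_0,\mu_1,\mu_2$ are the first three Taylor coefficients of $h$. For complex $|x|\leq1/(4p)$, we have $|h(x)|\leq Cp$, so the Taylor remainder at $1/n$ is $O(p^4/n^3)$. Returning to $N=n$, we get from (\ref{rate}) and (\ref{mu}) that
\begin{equation}
E(U)=h(1/n)+o(\sqrt p)=n(1-e^{-p/n})+o(\sqrt p).\label{EU}
\end{equation}

\subsection*{The fluctuations}

From now on, $N=n$. We first show that
\begin{equation}
{\rm Var}(s'{\bf G}^ks)\prec p\lambda/n,\qquad1\leq k\leq5.\label{var}
\end{equation}
Let $\Theta(z)=z\prod_j(z-\bar a_j)/(1-a_jz)$, and let $P_+$ be the projection on the nonnegative frequencies. The orthogonal projection on $V_\phi$ is $P_V=zP_+\bar z-\Theta P_+\bar\Theta$. By the theorem of M. Riesz, $P_V$ and $\Pi$ are bounded on $L^4$ by absolute constants. Since
$$b_{{\bf G}v}=b_v-n^{-1}P_V\{\bar\varepsilon\,\Pi(\varepsilon b_v)\},$$
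we have $\|b_{{\bf G}v}\|_4\leq C(1+\|\varepsilon\|_\infty^2/n)\|b_v\|_4$. Moreover, ${\rm Cov}(s)\leq{\bf I}$ and (\ref{bj}) give $\|b_s\|_4^4\prec\int(\sum_j|b_j|^2)^2\leq Cp\lambda$. So $\|b_v\|_4\prec(p\lambda)^{1/4}$ for $v={\bf G}^is$, $i\leq5$.

The gradient of $s'{\bf G}^ks$ consists of two kinds of terms. Differentiating $s$ gives a vector of length $(w'\Lambda w)^{1/2}$ with $w={\bf G}^ks$, and this is $\prec(p\lambda/n)^{1/2}$ by (\ref{GL}). Differentiating ${\bf G}$ gives vectors $n^{-1}\Pi\{\bar b_v\Pi(b_w\varepsilon)\}$ with $v={\bf G}^is$ and $w={\bf G}^js$. Their lengths are at most
$$Cn^{-1}\|b_v\|_4\|b_w\|_4\|\varepsilon\|_\infty\prec(p\lambda/n)^{1/2}.$$
The Gaussian Poincar\'e inequality now yields (\ref{var}).

It remains to treat $U_0=|s|^2$. Each $s_j$ is a quadratic form with trace zero, so Gaussian integration by parts gives $E(s_jK)=\frac12E\{(\nabla s_j)'\nabla K\}$. Taking $K=s_jg(U_0)$ and summing over $j$, we obtain
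\begin{equation}
E\{(U_0-\tfrac12\tr\Lambda)g(U_0)\}=E\{s'\Lambda s\;g'(U_0)\}\label{stein}
\end{equation}
for smooth $g$ with a bounded derivative. Here, $\tr\Lambda=4n^{-1}\varepsilon'{\bf C}\varepsilon$, where
$${\bf C}=\sum_j\bT(\re b_j)^2\leq\bT\Big(\sum_j|b_j|^2\Big).$$
This matrix has norm $O(\lambda)$ and trace at most $np$, so ${\rm Var}(\tr\Lambda)=O(p\lambda/n)=o(p)$.

The choice $g=1$ in (\ref{stein}) gives $E(U_0)=\frac12E(\tr\Lambda)=p+o(p)$. The choice $g(x)=x-E(U_0)$ then gives ${\rm Var}(U_0)=O(p)$. With (\ref{GL}), it follows that $s'\Lambda s/(2p)\to1$ in $L^1$. Hence, $Z_n=\{U_0-E(U_0)\}/\sqrt{2p}$ satisfies $E\{Z_ng(Z_n)-g'(Z_n)\}\to0$ for all bounded $g$ with a bounded continuous derivative. By Stein's characterization of the normal law, $Z_n$ converges in distribution to $N(0,1)$.

Finally, combine (\ref{QU}), (\ref{EU}) and (\ref{var}). As $|\varepsilon|^2/n=1+O_P(n^{-1/2})$ and $p=o(n)$, we get
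$$n(1-e^{-W/n})=n(1-e^{-p/n})+\sqrt{2p}\,Z_n+o_P(\sqrt p).$$
Solving for $W$ gives $(W-p)/\sqrt{2p}=Z_n+o_P(1)$. The standardized $\chi^2_p$ variable has the same continuous limit law, and the theorem follows.

\section*{References}

Barndorff-Nielsen, O. E., and Hall, P. (1988) ``On the level-error after Bartlett adjustment of the likelihood ratio statistic,'' \emph{Biometrika}, 75, 374--378.
\\[1.4mm]
Barndorff-Nielsen, O., and Schou, G. (1973) ``On the parametrization of autoregressive models by partial autocorrelations,'' \emph{Journal of Multivariate Analysis}, 3, 408--419.
\\[1.4mm]
Berk, K. N. (1974) ``Consistent autoregressive spectral estimates,'' \emph{Annals of Statistics}, 2, 489--502.
\\[1.4mm]
Cifarelli, D. M., and Regazzini, E. (1990) ``Distribution functions of means of a Dirichlet process,'' \emph{Annals of Statistics}, 18, 429--442.
\\[1.4mm]
Daniels, H. E. (1956) ``The approximate distribution of serial correlation coefficients,'' \emph{Biometrika}, 43, 169--185.
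\\[1.4mm]
Durbin, J. (1980) ``Approximations for densities of sufficient estimators,'' \emph{Biometrika}, 67, 311--333.
\\[1.4mm]
Fraser, D. A. S. (2011) ``Is Bayes posterior just quick and dirty confidence?'' \emph{Statistical Science}, 26, 299--316.
\\[1.4mm]
Hansen, B. E. (1999) ``The grid bootstrap and the autoregressive model,'' \emph{Review of Economics and Statistics}, 81, 594--607.
\\[1.4mm]
He, Y., Meng, B., Zeng, Z., and Xu, G. (2021) ``On the phase transition of Wilks' phenomenon,'' \emph{Biometrika}, 108, 741--748.
\\[1.4mm]
Holberg, C., and Ditlevsen, S. (2023) ``Uniform inference for cointegrated vector autoregressive processes,'' arXiv:2306.03632.
\\[1.4mm]
Jenkins, G. M. (1954) ``Tests of hypotheses in the linear autoregressive model. I,'' \emph{Biometrika}, 41, 405--419.
\\[1.4mm]
Killip, R., and Nenciu, I. (2004) ``Matrix models for circular ensembles,'' \emph{International Mathematics Research Notices}, 2004, 2665--2701.
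\\[1.4mm]
Larsson, R. (2024) ``Confidence distributions for the autoregressive parameter,'' \emph{The American Statistician}, 78, 58--65.
\\[1.4mm]
Larsson, R. (2025) ``Confidence distributions for the parameters in an autoregressive process,'' arXiv:2503.07064.
\\[1.4mm]
Leipnik, R. B. (1947) ``Distribution of the serial correlation coefficient in a circularly correlated universe,'' \emph{Annals of Mathematical Statistics}, 18, 80--87.
\\[1.4mm]
Lindley, D. V. (1958) ``Fiducial distributions and Bayes' theorem,'' \emph{Journal of the Royal Statistical Society B}, 20, 102--107.
\\[1.4mm]
McCullagh, P. (1989) ``Some statistical properties of a family of continuous univariate distributions,'' \emph{Journal of the American Statistical Association}, 84, 125--129.
\\[1.4mm]
Mikusheva, A. (2007) ``Uniform inference in autoregressive models,'' \emph{Econometrica}, 75, 1411--1452.
\\[1.4mm]
Nguyen, H. D. (2020) ``Finite sample inference for generic autoregressive models,'' arXiv:2009.11124.
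\\[1.4mm]
Pawitan, Y., and Lee, Y. (2021) ``Confidence as likelihood,'' \emph{Statistical Science}, 36, 509--517.
\\[1.4mm]
Portnoy, S. (1988) ``Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity,'' \emph{Annals of Statistics}, 16, 356--366.
\\[1.4mm]
Schweder, T., and Hjort, N. L. (2016) \emph{Confidence, Likelihood, Probability}, Cambridge: Cambridge University Press.
\\[1.4mm]
Skovgaard, I. M. (1990) ``On the density of minimum contrast estimators,'' \emph{Annals of Statistics}, 18, 779--789.
\\[1.4mm]
Taniguchi, M. (1988) ``Asymptotic expansions of the distributions of some test statistics for Gaussian ARMA processes,'' \emph{Journal of Multivariate Analysis}, 27, 494--511.
\\[1.4mm]
Trinh, H. D., and Trinh, K. D. (2021) ``Beta Jacobi ensembles and associated Jacobi polynomials,'' \emph{Journal of Statistical Physics}, 185, article 4.
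\\[1.4mm]
van Giersbergen, N. P. A. (2009) ``Bartlett correction in the stable AR(1) model with intercept and trend,'' \emph{Econometric Theory}, 25, 857--872.

\end{document}
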